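# How Sharply Can Hierarchical Tilting Locate a Quantile?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted empirical risk minimization (TERM) has been proposed as a smooth substitute for minimizing a quantile of the losses, and tilts of different signs can be nested. We determine how far nesting can sharpen this approximation. Consider $N$ losses in $[0,1]$ and a fixed objective that must always lie within a constant $\varepsilon<1/2$ of the interval spanned by the $N/\rho$ middle losses, where $\rho$ is large. If the tilts change sign at most $r\ge1$ times along any path, the least possible size $S$ of the objective satisfies $\log S=\Theta(\rho^{1/r}+\log N)$, with constants independent of $r$. The lower bound holds even if the tilts are replaced by arbitrary convex risk measures and their concave reflections. For fixed $r$ and unlimited size, the required tilt magnitude is $\Theta(\rho^{1/r})$. For unlimited $r$ it is $\Theta(\log\rho)$. We prove corresponding bounds for every quantile. We also show that the size obstruction affects the minimizers, already for one-dimensional quadratic losses. The main tool is a switching lemma for real-valued monotone functions that uses no random restrictions.

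## 1 Introduction

A learning objective turns a vector of losses $z=(f_1(\theta),\dots,f_N(\theta))$ into one number. Li, Beirami, Sanjabi and Smith [1] advocate doing this with the tilted mean

$$
\widetilde R_{t,p}(z):=\frac1t\log\sum_i p_i e^{tz_i},\tag{1}
$$

where $p$ is a probability vector, uniform in the basic case. The limits $t=-\infty,0,+\infty$ give the minimum, the mean and the maximum.

Two proposals in [1] motivate this work. The first is to use (1) in place of the $k$-loss $z_{(k)}$, the $k$-th smallest loss. The quality of that approximation is left open [1, Appendix G]. The second is *hierarchical TERM* [1, Section 3 and Appendix C], which arranges the samples in nested groups and applies one tilt per level. A positive tilt discounts small losses and a negative tilt discounts large ones. A hierarchy with both signs should therefore be able to isolate the ranks in between. Three examples show the range of behavior.

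*(a) One tilt:* Let a fraction $x$ of the losses equal $1$ and the rest equal $0$. The median jumps at $x=1/2$. The tilted mean has slope $(2/t)\tanh(t/2)\le1$ there, so no tilt responds to the jump more strongly than the plain mean.

*(b) Two opposite tilts:* Form $2^m$ random groups of $m$ samples, and take the smallest group maximum. Its expectation changes by a constant when $x$ moves by $1/m$ near $1/2$. One sign change has gained a factor of order $\log N$.

*(c) Unlimited size:* The $k$-loss is the minimum, over all groups of $k$ samples, of the group maximum. So one sign change suffices if $\binom Nk$ overlapping groups are allowed.

Examples (b) and (c) use only infinite tilts. One might hope to do much better with finite tilts, unequal weights, intermediate averaging or other risk measures. We show that none of these improves on one logarithmic factor per sign change.

**Contributions.** For bounded losses and constant additive accuracy, we determine the logarithm of the size needed to locate any quantile, up to a constant factor, for every number of sign changes (Section 2). We also determine the necessary tilt magnitude when that number is fixed or unlimited. We then treat hierarchies with disjoint groups, and show that the obstruction carries over to their minimizers (Section 3). The lower bounds are the main contribution. The matching construction adapts classical amplification (Section 4).

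## 2 Tilted Networks: Limits & Interpretations

We state the results here and prove them in the appendix.

**General setting.** An *aggregator* is a coordinatewise nondecreasing map $F:\mathbb R^m\to\mathbb R$ with $F(0)=0$ and $F(y+c\mathbf 1)=F(y)+c$. Convex aggregators are the normalized convex risk measures. They include (1) for $t\ge0$ and conditional value-at-risk.

A *network* is a finite directed acyclic graph with sources $z_1,\dots,z_N$ and one output $J(z)$. Every other node is a *gate*, which applies an aggregator to its children. Each gate has a sign: $+$ gates are convex, $-$ gates are concave, and $0$ gates are linear. The network is fixed before the losses are seen.

- The *size* $S$ is the number of nodes, including sources.
- The network has *at most $r$ sign changes* if, on every directed path, the sequence of nonzero signs changes at most $r$ times. Depth and fan-in are unrestricted.
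- The network is *tilted* if each gate has the form (1), with its own positive weights and its own $t\in[-\infty,\infty]$. The sign of the gate is then the sign of $t$.

Let $k$ and $\Delta\ge0$ be integers with $1\le k-\Delta$ and $k+\Delta\le N$. We say that $J$ *tracks* the $k$-loss if

$$
z_{(k-\Delta)}-\varepsilon\ \le\ J(z)\ \le\ z_{(k+\Delta)}+\varepsilon\qquad\text{for all }z\in[0,1]^N.\tag{2}
$$

Define the *window* $W$ and the *sharpness* $\rho$ by

$$
W:=2\Delta+1,\qquad \kappa:=\min\{k,N+1-k\},\qquad \rho:=\frac{2\kappa-1}{W}.
$$

For the median of an odd number of losses, $\rho=N/W$.

**(Interpretation 1) Each sign controls one direction.** Consider binary losses. For a network of convex gates, the decreases caused by lowering one loss at a time sum to at most $1$. For concave gates, the same holds for the increases caused by raising one loss at a time (Lemma 1). Neither bound implies the other: at $z=0$, raising any single loss increases the maximum by $1$.

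Our switching lemma (Lemma 3) says that such points are rare and can be repaired. A monotone function that is controlled in one direction is close, on average over balanced inputs, to one that is controlled in the other direction. The conversion costs one logarithmic factor.

**(Interpretation 2) Each sign change buys one logarithm of the size.**

**Theorem 1** (Size; proof in Appendices C and D). *Fix $\varepsilon\in(0,1/2)$. There is $\rho_0=\rho_0(\varepsilon)$ such that the following holds whenever $\rho\ge\rho_0$. No network without a sign change satisfies (2). For every $r\ge1$, the least size $S$ of a network that satisfies (2) with at most $r$ sign changes obeys*

$$
\log S=\Theta\big(\rho^{1/r}+\log N\big).
$$

*The constants depend only on $\varepsilon$, and a tilted network attains the upper bound.*

The explicit lower bound, valid for $\rho\ge3$ and $r\ge0$, is

$$
(1-2\varepsilon)\rho\le 8(35\log S)^r.\tag{3}
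$$

For example, take the median with $\Delta=0$. A minimum of convex risk measures needs $2^{\Omega(N)}$ terms to track it. At polynomial size, the number of sign changes needed is $\Theta(\log N/\log\log N)$.

**(Interpretation 3) Size cannot replace large tilts.** The smoothness constant of a tilted objective grows with the tilt [1], so moderate tilts are preferable. The next theorem limits them even in arbitrarily large networks.

**Theorem 2** (Tilt magnitude; proof in Appendices C and D). *Fix $\varepsilon\in(0,1/2)$, and let $\rho\ge\rho_0(\varepsilon)$ and $r\ge1$. Let $T_r$ be the infimum of the $T$ for which some tilted network of any size, with tilts in $[-T,T]$ and at most $r$ sign changes, satisfies (2). Then*

$$
c\Big(\frac{\rho^{1/r}}r+\log\frac NW\Big)\le T_r\le C\Big(r\rho^{1/r}+\log\frac NW\Big),
\qquad
\inf_{r}T_r=\Theta\Big(\log\frac NW\Big).
$$

*The constants are positive and depend only on $\varepsilon$. For each $r$, a single network attains the upper bounds on $S$ and on $T_r$.*

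Thus, for fixed $r$, tracking the median with $\Delta=0$ requires tilts of order $N^{1/r}$, and that order suffices.

## 3 Extensions: Disjoint Groups & Tilted Solutions

In hierarchical TERM the groups form nested partitions, the weights are proportional to group sizes, and each level has one tilt. Such an objective is a tree. After unary gates are removed, it has at most $2N$ nodes. Random grouping makes this restricted form optimal for its size.

**Theorem 3** (Disjoint groups; proof in Appendix D). *Fix $r\ge1$ and $\varepsilon\in(0,1/2)$. Let $N$ be odd and large, and let $k=(N+1)/2$. Consider hierarchical TERM objectives with at most $r$ sign changes whose groups are drawn at random, independently of the losses. The least window $W$ for which such an objective can satisfy*

$$
\mathbb E\operatorname{dist}\big(J(z),[z_{(k-\Delta)},z_{(k+\Delta)}]\big)\le\varepsilon\qquad\text{for every }z\in[0,1]^N
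$$

*is $\Theta(N/(\log N)^r)$, with constants depending on $r$ and $\varepsilon$.*

We now turn to minimizers. Write $R_{(k)}(\theta)$ for the $k$-loss at $\theta$. If (2) holds and the losses lie in $[0,1]$, then every minimizer $\breve\theta$ of $J$ satisfies

$$
R_{(k-\Delta)}(\breve\theta)\le\inf_\theta R_{(k+\Delta)}(\theta)+2\varepsilon.
$$

An objective could conceivably violate (2) and still have good minimizers. The experiments in [1, Appendix G] suggest this for the best tilt, chosen with hindsight. The next theorem shows that it fails in the worst case.

**Theorem 4** (Solutions; proof in Appendix E). *Let $0<\zeta\le1/6$, and let $\mathcal J$ be one of the following families.*

*(a) A nonempty finite set of networks of size at most $S$ with at most $r$ sign changes, where $\rho\ge8|\mathcal J|(35\log S)^r/\zeta^3$.*

*(b) One-level TERM with uniform weights and all $t\in[-\infty,\infty]$, where $\rho\ge8/\zeta^3$.*

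*(c) Hierarchical TERM with $h$ levels, fixed groups and all tilts in $[-\infty,\infty]^h$, where $N\ge16$ and $\rho\ge C_{h,\zeta}(\log N)^{h-1}(\log\log N)^h$ for a suitable constant $C_{h,\zeta}$.*

*Then there are strongly convex quadratic losses on $\mathbb R$, each mapping $[0,1]$ into $[0,1]$, such that every global minimizer $\breve\theta$ of every objective in $\mathcal J$ lies in $[0,1]$ and*

$$
R_{(k-\Delta)}(\breve\theta)\ge1-3\zeta,\qquad\text{whereas}\qquad R_{(k+\Delta)}(0)=\zeta.
$$

In particular, the fraction of losses that are at least $1/2$ exceeds its optimum by at least $W/N$ at every such minimizer. In case (b), with $k$ the median and $N$ large, this is a constant gap between the quantities $Q^1(1/2)$ and $Q^0(1/2)$ of [1].

## 4 Constructing the Network

The construction alternates soft minima and soft maxima over random groups. Each of the first $r$ layers enlarges a relative difference in rank by a factor of at least $\rho^{1/r}$. By symmetry we may assume $k=\kappa$.

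**Algorithm 1: Alternating tilts.** *Input:* $N,k,\Delta,r,\varepsilon$, with $\rho\ge5$.

1. Set $b_0=\log(4/\varepsilon)$, $b=12b_0\rho^{1/r}$, $M=\lceil N\rho^2e^{6b}\rceil$ and $q_0=(k+\Delta)/N$.
2. Set $T=\frac2\varepsilon\big(\log(N/\kappa)+4b(r+1)\big)$.
3. For $l=1,\dots,r$, set $m_l=\lceil b/q_{l-1}\rceil$ and $q_l=(1-q_{l-1})^{m_l}\exp(4b_0\rho^{l/r-1})$. Set $m_{r+1}=\lceil b_0/q_r\rceil$.
4. Let layer $0$ be the sources. For $l=1,\dots,r+1$, create $M$ gates of tilt $(-1)^lT$. Each draws $m_l$ children independently and uniformly from layer $l-1$, and weights the draws equally.
5. Output the mean of layer $r+1$.

The constants are large. The construction shows that the lower bounds are tight, and is not meant as a training method.

## 5 Related Work

**Tilted objectives and quantile surrogates.** The journal version of [1] relates tilting to value-at-risk and its conditional and entropic relaxations, and introduces a tilted value-at-risk [2]. Layers of the form (1) also appear in SimNets [3]. Akian, Gaubert and Hochart [4] give minimax representations of positively homogeneous aggregators. Jia, Xia and Zhao [5] characterize monetary risk measures as lower envelopes of convex ones. Theorem 1 gives the size of such representations for quantiles, and the saving from each further alternation.

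**Boolean circuits.** On binary inputs, a network of minima and maxima is a monotone Boolean circuit. For depth-$d$ circuits computing majority, the lower bound $\exp(\Omega(N^{1/(d-1)}))$ is due to Boppana [6] in the monotone case and Håstad [7] in general. Boppana [8] bounds the average sensitivity by $O(\log S)^{d-1}$. Lecomte and Ramakrishnan [9] recently matched the majority bound at constant depth, using negations.

The exponent in Theorem 1 is therefore familiar when all tilts are infinite. These results do not apply directly to finite or zero tilts, because thresholding an average already produces a majority gate. To our knowledge, the extension to arbitrary convex and concave aggregators and the size-free bounds of Theorem 2 are new.

**Proof techniques.** We replace gates one at a time and add up the errors, following Razborov's approximation method [10]. The idea that few coordinates of a typical point in a large set can be forced goes back to the coding lemma of Paturi, Pudlák and Zane [11]; see also [12]. The closest relatives of Lemma 3 are the mirror-set arguments of Göös, Riazanov, Sofronova and Sokolov [13] and Korten [14]. They reverse a one-sided proximity relation between two subsets of the cube, and they suggested our approach. Lemma 3 instead treats real-valued functions and produces a bound that holds at every point.

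Algorithm 1 uses Valiant's amplification [15] in the bounded-depth form of O'Donnell and Wimmer [16] and Amano [17]. Gates are shared between layers as in [18].

**Non-monotone objectives.** Monotonicity is essential to our bounds. The $k$-loss is the difference of two sums of largest losses, each of which is convex. Also, constant-depth ReLU networks of linear width approximate the median on uniformly random inputs [19]. Both constructions use subtraction, which nested tilting cannot perform.

## 6 Conclusion

For bounded losses and constant accuracy, each sign change in a tilted objective can sharpen a quantile approximation by a factor logarithmic in the size, and no more. Other convex or concave aggregators do not improve this rate. Two gaps remain. The bounds on $T_r$ differ by a factor of up to order $r^2$ when $r$ grows. We also do not know whether the $\log\log N$ factors in Theorem 4(c) are needed.

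# Appendix

Appendix A reduces tracking to a question about set functions. Appendix B proves the switching lemma, Appendix C the lower bounds, Appendix D the upper bounds, and Appendix E the result on minimizers.

## A Notation & Preliminaries

Logarithms are natural, and $\gamma:=1-2\varepsilon$. We write $A+i$ and $A-i$ for adding and deleting an element.

Every aggregator satisfies

$$
\min_c y_c\le F(y)\le\max_c y_c,\qquad |F(y)-F(y')|\le\|y-y'\|_\infty.
$$

A composition of convex aggregators is a convex aggregator, and likewise for concave ones. The tilted mean is nondecreasing in $t$. If all its weights are at least $1/m$, it is within $(\log m)/|t|$ of the maximum for $t>0$, and of the minimum for $t<0$.

*Reflection* replaces every gate $F(y)$ by $-F(-y)=1-F(\mathbf 1-y)$. It reverses all signs and tilts, and exchanges $k$ with $N+1-k$ in (2).

**Test inputs.** Assume $\rho\ge3$. Let $n$ be the largest odd integer not exceeding $\rho$, so that $n\ge3$ and $n\ge\rho/2$. Fix

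$$
k-\Delta-1-\tfrac{n-1}2W\ \text{ losses to }0,\qquad N-k-\Delta-\tfrac{n-1}2W\ \text{ losses to }1.
$$

Both counts are nonnegative because $nW\le2\kappa-1$. Split the remaining $nW$ losses into $n$ blocks of size $W$. For $A\subseteq[n]$, let $z^A$ equal $1$ on the blocks in $A$ and $0$ on the other blocks. Then $z^A$ has exactly $k+\Delta$ zeros if $|A|=(n-1)/2$, and exactly $k-\Delta-1$ zeros if $|A|=(n+1)/2$.

Let $\emptyset=X_0\subset X_1\subset\dots\subset X_n=[n]$ be a uniformly random maximal chain, and put $X_\pm:=X_{(n\pm1)/2}$. Let $X$ be $X_+$ or $X_-$, chosen by an independent fair coin. The *gap* of a set function $g$ is

$$
\Gamma(g):=\mathbb E\,[g(X_+)-g(X_-)].
$$

We write $\Gamma(J)$ for the gap of $A\mapsto J(z^A)$. By the count of zeros,

$$
\text{(2) implies }\ \Gamma(J)\ge\gamma.\tag{4}
$$

## B One-Sided Sensitivity

For a nondecreasing $g:2^{[n]}\to[0,1]$, define

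$$
Dg(A):=\sum_{i\in A}\big(g(A)-g(A-i)\big),\qquad Ug(A):=\sum_{i\notin A}\big(g(A+i)-g(A)\big).
$$

Let $\mathcal D(\lambda)$ be the class of such $g$ with $Dg\le\lambda$ everywhere. Define $\mathcal U(\lambda)$ in the same way using $Ug$. The map $g\mapsto1-g([n]\setminus\cdot)$ exchanges the two classes, and complementation preserves the law of $X$.

Conditioning on $X_+$ or on $X_-$ gives

$$
\Gamma(g)=\frac{2\,\mathbb E\,Dg(X_+)}{n+1}=\frac{2\,\mathbb E\,Ug(X_-)}{n+1}.
$$

Hence

$$
\Gamma(g)\le2\lambda/n\qquad\text{for }g\in\mathcal D(\lambda)\cup\mathcal U(\lambda).\tag{5}
$$

**Lemma 1** (Gates preserve one side). *If $F$ is a convex aggregator and $g_1,\dots,g_m\in\mathcal D(\lambda)$, then $g:=F(g_1,\dots,g_m)\in\mathcal D(\lambda)$. The same holds for concave aggregators and $\mathcal U(\lambda)$.*

*Proof.* The function $g$ is nondecreasing with values in $[0,1]$. Let $w$ be a subgradient of $F$ at $(g_c(A))_c$. Monotonicity gives $w\ge0$. The subgradient inequality in the directions $\pm\mathbf 1$ gives $\sum_cw_c=1$. For each $i\in A$,

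$$
g(A)-g(A-i)\le\sum_cw_c\big(g_c(A)-g_c(A-i)\big).
$$

Summing over $i$ gives $Dg(A)\le\lambda$. In the concave case, use a supergradient and the sets $A+i$. ∎

**Lemma 2** (The other side is rarely large). *Let $g\in\mathcal D(\lambda)$ with $\lambda\ge1$. For $n/3\le j\le n-1$ and $K\ge1$,*

$$
\mathbb P\big(Ug(X_j)>7\lambda K\big)\le(n+1)e^{1-K}.
$$

*Proof.* Fix a level $a\in[0,1]$. Let $c_a(B)$ count the $i\notin B$ with $g(B+i)>a$. For $|A|=j$, put

$$
H_a(A):=\frac1n\,\mathbb E\Big[\sum_{l=0}^jc_a(X_l)\ \Big|\ X_j=A\Big].
$$

We bound $H_a$ from above by running the chain forward, and from below by running it backward.

*Forward.* Define

$$
Z_l:=\mathbb 1\{g(X_l)\le a\}\exp\Big(\frac1n\sum_{s<l}c_a(X_s)\Big).
$$

Given $X_0,\dots,X_l$, the event $g(X_{l+1})\le a$ has probability

$$
1-\frac{c_a(X_l)}{n-l}\le e^{-c_a(X_l)/n},
$$

and it is impossible if $g(X_l)>a$. So $(Z_l)$ is a supermartingale and $\mathbb EZ_j\le1$. Since $c_a(X_j)\le n$, the conditional Jensen inequality gives

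$$
\mathbb E\big[\mathbb 1\{g(X_j)\le a\}\,e^{H_a(X_j)}\big]\le e.
$$

By Markov's inequality,

$$
\mathbb P\big(g(X_j)\le a,\ H_a(X_j)>K\big)\le e^{1-K}.\tag{6}
$$

*Backward.* Condition on $X_j=A$. For $l\le j$, the set $X_{l-1}$ is obtained from $X_l$ by deleting a uniform element. Fix $i\notin A$ and put $Y_l:=(g(X_l+i)-a)_+$. Then $0\le Y_{l-1}\le Y_l\le\mathbb 1\{Y_l>0\}$, and

$$
l\,\mathbb E[Y_l-Y_{l-1}\mid X_l]\le Dg(X_l+i)\,\mathbb 1\{Y_l>0\}\le\lambda\,\mathbb 1\{Y_l>0\}.
$$

Take expectations in the identity $jY_j=\sum_{l=1}^j\big[l(Y_l-Y_{l-1})+Y_{l-1}\big]$. This gives

$$
j\,(g(A+i)-a)_+\le(\lambda+1)\sum_{l=1}^j\mathbb P\big(g(X_l+i)>a\mid X_j=A\big).
$$

Every $i\notin A$ also lies outside $X_l$. Summing over these $i$, we obtain

$$
\sum_{i\notin A}(g(A+i)-a)_+\le(\lambda+1)\frac nj H_a(A)\le6\lambda H_a(A).\tag{7}
$$

*Choice of level.* Take $a=\lceil ng(A)\rceil/n$. Then $g(A)\le a\le g(A)+1/n$, so (7) gives $Ug(A)\le1+6\lambda H_a(A)$. Thus $Ug(A)>7\lambda K$ forces $H_a(A)>K$. Apply (6) to each $a\in\{0,1/n,\dots,1\}$ and take a union bound. ∎

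**Lemma 3** (Switching lemma). *Let $\lambda\ge1$, $0<\eta\le1$ and $L:=7\log(3n^2/\eta)$. For every $g\in\mathcal D(\lambda)$ there is $\hat g\in\mathcal U(L\lambda)$ with $\mathbb E|\hat g(X)-g(X)|\le\eta$. The same holds with $\mathcal D$ and $\mathcal U$ exchanged.*

*Proof.* By the symmetry between the classes, it suffices to prove the first claim. Put $\Lambda:=L\lambda$. Set $\hat g([n]):=g([n])$ and, in decreasing order of $|A|$,

$$
\hat g(A):=\max\Big\{g(A),\ \frac{\sum_{i\notin A}\hat g(A+i)-\Lambda}{n-|A|}\Big\}.\tag{8}
$$

This is the usual recursion for the value of an optimal stopping problem. It implies that, for every $A$,

$$
\sum_{i\notin A}\hat g(A+i)\le\Lambda+(n-|A|)\,\hat g(A).\tag{9}
$$

*Monotonicity.* Let $B=A+i_0$ with $i_0\notin A$. We show $\hat g(A)\le\hat g(B)$ by downward induction on $|A|$. The induction hypothesis gives $\hat g(A+i)\le\hat g(B+i)$ for $i\notin B$. Together with (9) at $B$, this yields

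$$
\sum_{i\notin A}\hat g(A+i)\le\hat g(B)+\sum_{i\notin B}\hat g(B+i)\le\Lambda+(n-|A|)\,\hat g(B).
$$

So the second entry in (8) is at most $\hat g(B)$. The first is too, since $g(A)\le g(B)\le\hat g(B)$. Therefore $\hat g$ is nondecreasing and $g\le\hat g\le1$. By (9), $\hat g\in\mathcal U(\Lambda)$.

*Error.* Let $\sigma:=\hat g-g\in[0,1]$. If $A\ne[n]$ and $Ug(A)\le\Lambda$, then (8) shows that $\sigma(A)$ is at most the average of $\sigma(A+i)$ over $i\notin A$. Hence, for $j<n$,

$$
\mathbb E\,\sigma(X_j)\le\mathbb E\,\sigma(X_{j+1})+\mathbb P\big(Ug(X_j)>\Lambda\big).
$$

Iterate from either middle layer up to $\sigma([n])=0$. There are at most $(n+1)/2$ steps, all with $j\ge(n-1)/2\ge n/3$. Lemma 2 with $K=\log(3n^2/\eta)$ gives

$$
\mathbb E\,\sigma(X_\pm)\le\frac{e(n+1)^2}{6n^2}\,\eta\le\eta.\qquad∎
$$

## C Lower Bounds

We first record how bounded tilts transmit errors.

**Lemma 4** (Bounded tilts). *Let $F$ be computed by a tilted network on $m$ sources with tilts in $[-T,T]$, where $0<T<\infty$. There is a probability vector $\pi$ such that*

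$$
\widetilde R_{-T,\pi}\le F\le\widetilde R_{T,\pi}\quad\text{on }\mathbb R^m.\tag{10}
$$

*If the tilts are all nonnegative or all nonpositive, then for $s\ge1$ and $y,y'\in[0,1]^m$,*

$$
e^{sT|F(y')-F(y)|}\le e^T\sum_c\pi_c\,e^{sT|y'_c-y_c|}.\tag{11}
$$

*Proof.* Let $\pi$ be the coefficient vector of the linear function obtained by setting every tilt to $0$. Raising every tilt to $T$ cannot decrease the output. After this change, each gate acts linearly on the quantities $e^{T\cdot\text{value}}$, so the output is $\widetilde R_{T,\pi}$. The lower bound in (10) is proved in the same way.

For (11), reflection lets us assume that $F$ is convex. Use convexity, then $F(y)\ge0$ and $y\le\mathbf 1$, and then (10):

$$
F(y')-F(y)\le\frac{F(y+s(y'-y))-F(y)}s\le\frac{1+F(s|y'-y|)}s\le\frac1s+\frac1{sT}\log\sum_c\pi_ce^{sT|y'_c-y_c|}.
$$

Here $|y'-y|$ is taken coordinatewise. The last expression is symmetric in $y$ and $y'$, which proves (11). ∎

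**Proposition 5** (Gap bounds). *Let $\rho\ge3$, and let $J$ be computed by a network of size $S$ with at most $r$ sign changes. Then*

$$
\Gamma(J)\le8(35\log S)^r/\rho.\tag{12}
$$

*If the network is tilted with tilts in $[-T,T]$, where $0<T<\infty$, then*

$$
\Gamma(J)\le4e^T/\rho.\tag{13}
$$

*If in addition $T\ge1$, then for every $s\ge1$,*

$$
\Gamma(J)\le\frac{4(14sT+21\log\rho)^r}{\rho}+\frac{4r}s.\tag{14}
$$

*Proof.* Let $g_v(A)$ be the value of node $v$ on input $z^A$. At a source, $g_v$ is a constant or an indicator $\mathbb 1\{i\in A\}$. In both cases $g_v\in\mathcal D(1)\cap\mathcal U(1)$.

*Step 1: surrogates.* Let $v$ be a gate of nonzero sign. Descend from $v$ through gates whose sign is $0$ or equal to that of $v$. Call the sources and opposite-sign gates at which the descent stops the *exits* of $v$. Then

$$
g_v=F_v\big((g_c)_{c\text{ an exit of }v}\big),
$$

where the aggregator $F_v$ is convex if $v$ has sign $+$ and concave otherwise. Let $r(v)$ be the largest number of sign changes on a path ending at $v$. Every exit $c$ that is a gate has $r(c)\le r(v)-1$.

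Fix $\eta$, and let $L$ be as in Lemma 3. We define functions $\phi_v$ and $\hat\phi_v$ from the sources upward. At a source, put $\hat\phi_c:=g_c$. At a gate of nonzero sign, put

$$
\phi_v:=F_v\big((\hat\phi_c)_{c\text{ an exit of }v}\big),
$$

and obtain $\hat\phi_v$ from $\phi_v$ by Lemma 3 with $\lambda=L^{r(v)}$. By Lemma 1 and induction, $\phi_v\in\mathcal D(L^{r(v)})$ for sign $+$, and $\phi_v\in\mathcal U(L^{r(v)})$ for sign $-$. So Lemma 3 applies at each gate.

Write $d_v:=|\phi_v-g_v|$ and $\sigma_v:=|\hat\phi_v-\phi_v|$, both taken to be zero at sources. Then $\mathbb E\,\sigma_v(X)\le\eta$. The output $J$ is a fixed convex combination of sources and gates of nonzero sign. Since $\Gamma$ is linear, (5) gives

$$
\Gamma(J)\le\frac{2L^r}n+2\max_v\mathbb E\,d_v(X).\tag{15}
$$

*Step 2: proof of (12).* Aggregators are nonexpansive, so $d_v\le\max_c(d_c+\sigma_c)$ over the exits of $v$. By induction, $d_v$ is at most the sum of $\sigma_c$ over all gates of nonzero sign below $v$. Take $\eta=1/(nS)$. Then $\mathbb E\,d_v(X)\le1/n$. Also $L=7\log(3n^3S)\le35\log S$, because $3\le n\le S$. Now (15) and $n\ge\rho/2$ give (12).

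*Step 3: proof of (14).* Put $u:=sT$, $\eta:=e^{-2u}$ and $\mu_v:=\mathbb E\,e^{ud_v(X)}\ge1$. For an exit $c$ we have $|\hat\phi_c-g_c|\le\min\{1,d_c+\sigma_c\}$. The map $x\mapsto e^{ux}$ is $ue^u$-Lipschitz on $[0,1]$, so

$$
\mathbb E\,e^{u|\hat\phi_c(X)-g_c(X)|}\le\mu_c+ue^u\eta\le2\mu_c.
$$

Applying (11) to $F_v$ gives $\mu_v\le2e^T\max_c\mu_c$. If $r(v)=0$, all exits are sources and $\mu_v=1$. Hence $\mu_v\le(2e^T)^r\le e^{2Tr}$. Jensen's inequality now gives $\mathbb E\,d_v(X)\le2r/s$. Finally,

$$
L=14sT+7\log(3n^2)\le14sT+21\log\rho,
$$

and (14) follows from (15).

*Step 4: proof of (13).* We claim that, for every node $v$ and every $A$,

$$
\sum_{i\notin A}\big(e^{T(g_v(A+i)-g_v(A))}-1\big)\le e^T-1.\tag{16}
$$

This is clear at sources. At a gate with tilt $t$ and weights $p$, the numbers $w_c:=p_ce^{t(g_c(A)-g_v(A))}$ form a probability vector that does not depend on $i$. With $y_c:=g_c(A+i)-g_c(A)$, we have

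$$
g_v(A+i)-g_v(A)=\widetilde R_{t,w}(y)\le\widetilde R_{T,w}(y).
$$

So the left side of (16) at $v$ is at most the $w$-average of its values at the children. This proves the claim. It follows that $Ug_v\le(e^T-1)/T\le e^T$, and (5) gives (13). ∎

**Lower bound in Theorem 1.** Combining (4) and (12) gives (3). For $r=0$, this is impossible once $\rho>8/\gamma$. For $r\ge1$, it gives $\log S\ge\gamma\rho^{1/r}/280$. Also $S\ge N$. ∎

**Lower bounds in Theorem 2.** Suppose that a tilted network with tilts in $[-T,T]$ and at most $r$ sign changes satisfies (2). By (4) and (13), $T\ge\log(\gamma\rho/4)$. For $\rho_0$ large enough, this gives

$$
T\ge\max\{1,\tfrac12\log\rho\}.
$$

Next, (4) and (14) with $s=8r/\gamma$ give

$$
\gamma\rho/8\le(112rT/\gamma+42T)^r.
$$

Therefore $T\ge c\rho^{1/r}/r$, with $c>0$ depending only on $\varepsilon$.

Finally, assume $k=\kappa$ by reflection, and take $\pi$ from (10). Let $z$ be $0$ on the $k+\Delta\le2\kappa$ coordinates of least $\pi$-weight, and $1$ elsewhere. Then $J(z)\le\varepsilon<1/2$, so

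$$
e^{-T/2}\le e^{-TJ(z)}\le\frac{2\kappa}N+e^{-T}.
$$

Since $T\ge1$, we have $e^{-T/2}-e^{-T}\ge e^{-T/2}/3$. Hence $\log(N/\kappa)\le T/2+\log6\le3T$, and

$$
\log\frac NW\le\log\rho+\log\frac N\kappa\le5T.
$$

This last bound does not depend on $r$. ∎

## D Upper Bounds

**Proposition 6.** *Let $\rho\ge5$, $r\ge1$ and $k=\kappa$. With positive probability, Algorithm 1 returns a network that satisfies (2).*

*Proof.* We first analyze the network with exact minima in odd layers and exact maxima in even layers.

*Marking.* Given a set $Z\subseteq[N]$ of marked sources, mark a gate exactly when none of its children is marked. Suppose $Z=\{i:z_i\in I\}$ for a lower half-line $I$. By induction, a node in an even layer is marked exactly when its value lies in $I$. A node in an odd layer is marked exactly when its value lies outside $I$.

Call $Z$ *heavy* at layer $0$ if $|Z|\ge k+\Delta$, and *light* if $|Z|\le k-\Delta-1$. Exchange the two labels at each subsequent layer. A layer has *profile* $(q,\delta)$ if its marked fraction is at least $q$ for every heavy $Z$, and at most $qe^{-\delta}$ for every light $Z$. A profile remains valid when $\delta$ is decreased.

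Since $W/(k+\Delta)\ge1/\rho$, layer $0$ has profile $(q_0,1/\rho)$. Since $k+\Delta=(2\kappa-1+W)/2$ and $\rho\ge5$, we have $\kappa/N\le q_0\le3/5$.

*Sampling error.* Put $\xi:=e^{-3b}/\rho$, and fix the earlier layers. For a given $Z$, the $M$ new gates are marked independently with a common probability. By Hoeffding's inequality, the marked fraction differs from that probability by more than $\xi$ with probability at most $2e^{-2N}$. As $2^{N+1}e^{-2N}<1$, each layer can be drawn so that the difference is at most $\xi$ for all $Z$.

*Amplification.* Let $1\le l\le r$. Suppose layer $l-1$ has profile $(q,\delta)$, where $q=q_{l-1}\le3/5$ and $\delta=\rho^{(l-1)/r-1}\le1$. Put

$$
\beta:=-m_l\log(1-q),\qquad \delta':=b\delta/6=2b_0\rho^{l/r-1}.
$$

Then $b\le\beta\le3b$, because $q\le-\log(1-q)\le2q$. Also $q_l=e^{-\beta+2\delta'}$.

If $Z$ is light at layer $l$, a new gate is marked with probability at most $e^{-\beta}$. If $Z$ is heavy at layer $l$, the probability is at least

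$$
(1-qe^{-\delta})^{m_l}\ge e^{-\beta e^{-\delta}}\ge e^{-\beta+3\delta'}.
$$

Here we used $1-qx\ge(1-q)^x$ for $x\in[0,1]$, and $1-e^{-\delta}\ge\delta/2$.

Consecutive terms of the sequence $e^{-\beta},e^{-\beta+\delta'},e^{-\beta+2\delta'},e^{-\beta+3\delta'}$ differ by at least $e^{-\beta}\delta'\ge\xi$. So layer $l$ has profile $(q_l,\delta')$. Moreover $\delta'\ge\rho^{l/r-1}$ and $e^{-3b}\le q_l\le e^{-2b/3}\le3/5$. The induction continues, and layer $r$ has profile $(q_r,2b_0)$.

*Last layer.* If $Z$ is light at layer $r+1$, a gate in that layer is marked with probability at most $e^{-b_0}=\varepsilon/4$. If $Z$ is heavy there, the gate is unmarked with probability at most

$$
m_{r+1}q_re^{-2b_0}\le(b_0+1)e^{-2b_0}\le\varepsilon/4.
$$

Since $\xi\le\varepsilon/4$, the exceptional fraction is at most $\varepsilon/2$ in both cases.

Taking $I=(-\infty,z_{(k+\Delta)}]$ shows that at most an $\varepsilon/2$ fraction of the last layer exceeds $z_{(k+\Delta)}$. Taking $I=(-\infty,z_{(k-\Delta)})$ shows that at most an $\varepsilon/2$ fraction lies below $z_{(k-\Delta)}$. All values lie in $[0,1]$, so their mean satisfies (2) with $\varepsilon/2$ in place of $\varepsilon$.

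*Finite tilts.* We have $m_1\le e^{4b}N/\kappa$ and $m_l\le e^{4b}$ for $l\ge2$. Thus

$$
P:=\prod_{l=1}^{r+1}m_l\le\frac N\kappa\,e^{4b(r+1)}.\tag{17}
$$

Replacing the minima and maxima by tilts $\mp T$ changes the output by at most $(\log P)/T\le\varepsilon/2$. ∎

**Upper bounds in Theorems 1 and 2.** Run Algorithm 1 with $r':=\min\{r,\lceil\log\rho\rceil\}$ in place of $r$. Then $\rho^{1/r'}\le e\rho^{1/r}$. The network has $r'$ sign changes and $N+(r'+1)M+1$ nodes. Hence $\log S=O(\rho^{1/r}+\log N)$.

Since $W\le\kappa$, the tilts have magnitude $O(r\rho^{1/r}+\log(N/W))$. For $r=\lceil\log\rho\rceil$ this is $O(\log(N/W))$, because $\rho\le N/W$. ∎

**Proof of Theorem 3.** For the lower bound we may assume $\rho\ge3$. The hypothesis, applied to the test inputs, gives $\mathbb E\,\Gamma(J)\ge\gamma$. Every realization of $J$ satisfies (12) with $S=2N$. Therefore

$$
W=\frac N\rho\ge\frac{\gamma N}{8\,(35\log(2N))^r}.
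$$

For the upper bound, take the parameters of Algorithm 1 with accuracy $\varepsilon':=\varepsilon/2$. By (17), for large $N$ there is an odd $W=O(N/(\log N)^r)$ with $\rho\ge5$ and $P\le N^{1/3}$.

Consider an alternating min–max tree with fan-ins $m_1,\dots,m_{r+1}$, whose $P$ leaves are independent uniform samples. The children of each gate are marked independently. So the recursion in Proposition 6 applies to the marking probabilities, with no sampling error. The root lies outside $[z_{(k-\Delta)},z_{(k+\Delta)}]$ with probability at most $\varepsilon'/2$. Drawing the leaves without replacement adds at most $P^2/N$ to this probability. Passing to finite tilts changes the value by at most $\varepsilon'/2$.

Now cut a random permutation of the samples into $\lfloor N/P\rfloor$ such trees and at most one leftover group. Combine them with tilt $0$ and weights proportional to size. The result is a hierarchical TERM objective with at most $r$ sign changes. The leftover group has weight less than $P/N$. Distance to an interval is convex, so the expected distance is at most

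$$
\varepsilon'+P^2/N+P/N\le\varepsilon
$$

for large $N$. ∎

## E Tilted Solutions

**Proof of Theorem 4.** For $J\in\mathcal J$, put $J^\circ(z):=J((1-\zeta)z)/(1-\zeta)$. Rescaling every gate in this way preserves size and signs. For a tilted gate, it multiplies the tilt by $1-\zeta$. We first find sets $A\subset B$ of sizes $(n-1)/2$ and $(n+1)/2$ such that

$$
J^\circ(z^B)-J^\circ(z^A)\le\zeta^3\qquad\text{for all }J\in\mathcal J.\tag{18}
$$

*Case (a).* For $(A,B)=(X_-,X_+)$, the differences in (18) are nonnegative. By (12), their sum over $\mathcal J$ has expectation at most $\zeta^3$. So some pair satisfies (18).

*Case (b).* Each $J^\circ$ is symmetric in the losses, so the difference equals $\Gamma(J^\circ)$ for every pair. By (12) with $r=0$, it is at most $8/\rho\le\zeta^3$.

*Case (c).* We reduce to a finite family. Every gate has weights at least $1/N$. For $y\in[0,1]^m$, put $\psi(t):=\widetilde R_{t,p}(y)$ and $w_c:=p_ce^{t(y_c-\psi(t))}$. Differentiation gives

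$$
t^2\psi'(t)=t\big(\langle w,y\rangle-\psi(t)\big)=\sum_cw_c\log\frac{w_c}{p_c}.
$$

The middle expression is at most $|t|$, and the last lies in $[0,\log N]$. The derivative of $t^2\psi'(t)$ is $t\operatorname{Var}_w(y)$, so also $t^2\psi'(t)\le t^2/8$. Hence

$$
0\le\psi'(t)\le\omega(t):=\min\Big\{1,\frac1{|t|},\frac{\log N}{t^2}\Big\},\qquad\int_{\mathbb R}\omega\le4+2\log\log N.
$$

Choose a grid of $O_{h,\zeta}(\log\log N)$ tilts such that every $t\in[-\infty,\infty]$ has a grid point $t'$ with $|\int_t^{t'}\omega|\le\zeta^3/(4h)$. Rounding all $h$ tilts to the grid changes the objective by at most $\zeta^3/4$ on $[0,1]^N$.

There are $O_{h,\zeta}((\log\log N)^h)$ rounded objectives. Each has size at most $2N$ and at most $h-1$ sign changes. If $C_{h,\zeta}$ is large enough, the argument of case (a) gives one pair on which all their differences are at most $\zeta^3/2$. This pair satisfies (18).

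*The losses.* Define the loss vector

$$
f(\theta):=(1-\zeta)\big(z^A+\theta^2(z^B-z^A)\big)+\zeta(\theta-1)^2\,\mathbf 1.
$$

Since $z^B\ge z^A$, each coordinate is a strongly convex quadratic. Each maps $[0,1]$ into $[0,1]$.

Fix $J\in\mathcal J$ and put $\Phi(\theta):=J(f(\theta))$. Monotonicity, translation equivariance and (18) give

$$
\Phi(\theta)\ge J\big((1-\zeta)z^A\big)+\zeta(\theta-1)^2\ge\Phi(1)-\zeta^3+\zeta(\theta-1)^2.
$$

They also give $\Phi(\theta)>\Phi(1)$ for $\theta>1$. Since $\Phi$ is continuous, it has a global minimizer, and every global minimizer lies in $[1-\zeta,1]$.

For $\theta\in[0,1]$, the vector $z^A+\theta^2(z^B-z^A)$ consists of $k-\Delta-1$ entries equal to $0$, then $W$ entries equal to $\theta^2$, and then entries equal to $1$. Therefore

$$
R_{(k-\Delta)}(\theta)=R_{(k+\Delta)}(\theta)=(1-\zeta)\theta^2+\zeta(\theta-1)^2.
$$

This equals $\zeta$ at $\theta=0$, and is at least $(1-\zeta)^3\ge1-3\zeta$ on $[1-\zeta,1]$. ∎
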